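# A One-Induction Proof of the Generalization Bound for Near-Orthogonal Kernel Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Poczos and Xing (2017) bound the generalization error of kernel distance metric learning in terms of how close the learned functions are to being orthogonal. The standard proof of such a bound has four stages: bounded differences, symmetrization, contraction, and an estimate of a Rademacher average. We replace all four by one short induction on the sample size, which uses only Hoeffding's lemma, Jensen's inequality and completing a square. We recover the bound with its original constants, and show that it remains valid when the degree of near-orthogonality depends on the data. We also make explicit a normalization of the kernel without which the printed statement is false.

## 1 INTRODUCTION

Kernel distance metric learning (KDML) fits $K$ functions in a reproducing kernel Hilbert space (RKHS) and scores a pair of inputs by $\sum_i (f_i(\mathbf x)-f_i(\mathbf y))^2$. The main theorem of Xie et al. (2017, Theorem 1) bounds the gap between its risk and its training error. The bound decreases as the functions become more nearly orthogonal, which motivates regularizing them in that direction.

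The difficulty is uniformity over an infinite-dimensional class. The usual argument first shows that the largest gap concentrates around its mean. It then compares the mean with a Rademacher average of losses, compares that with a Rademacher average of linear functions, and finally estimates the latter.

In this paper, we bound the exponential moment of the largest gap directly. We subtract a penalty $\|\theta-v\|^2$ from the gap at the parameter $\theta$, and prove the same estimate for every center $v$. Adding a training example then amounts to moving the center at a constant cost, so the estimate follows by induction.

Our contributions are the following:

- We give a self-contained proof of the KDML bound whose probabilistic part is a single induction.
- We cover both readings of the theorem: the level of near-orthogonality may be fixed in advance, or be that of the learned functions.
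- We state the kernel normalization that the theorem needs, and show by example that it cannot be omitted.

Section 2 discusses earlier proofs and the ideas we borrow. Section 3 gives the induction, Section 4 deduces the theorem, and Section 5 concludes.

## 2 RELATED WORKS

Xie et al. (2017) defer their proof to a supplement, which we have not consulted, and attribute its technique to Xie et al. (2015). That technique combines a Rademacher generalization theorem, composition rules for Rademacher complexity, and an eigenvalue bound for the Gram matrix. Maurer (2008) treats kernel similarity learning as linear prediction with Hilbert–Schmidt operators. Cao et al. (2012) and Tatli et al. (2025) give related norm-based bounds for metric learning.

The shortest earlier route we know combines this linearization with the standard bound for Lipschitz losses of linear predictors (Bartlett and Mendelson, 2002; Kakade et al., 2008). Written out, it contains a martingale induction (McDiarmid, 1989), a symmetrization with a second sample and random signs, a second induction for contraction (Ledoux and Talagrand, 1991; Meir and Zhang, 2003), and a moment computation for a signed sum. We keep the linearization and the eigenvalue bound, both reproved in Lemma 2, and replace the rest by Lemma 1.

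The moves in our induction have precedents. Exchanging one example with an independent copy comes from stability analysis (Bousquet and Elisseeff, 2002). Giving opposite signs to two maximizers comes from the proof of contraction, and applying Hoeffding's lemma conditionally comes from the proof of McDiarmid's inequality. Quadratic potentials appear in Kakade et al. (2008) and Foster et al. (2018).

The closest argument is that of Maurer and Pontil (2019), who merge the exchange and a Lipschitz comparison into one coordinatewise induction. Their induction ends at a Gaussian average that remains to be estimated, and concentration is a separate step. Letting the center of the penalty move allows one induction to deliver the final tail bound. We have not seen this argument elsewhere.

## 3 METHOD

We use Hoeffding's lemma (Hoeffding, 1963): if $X$ takes values in an interval of length $b$, then

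$$\mathbb E e^{\lambda X}\le \exp(\lambda\,\mathbb EX+\lambda^2b^2/8). \tag{1}$$

This holds because the second derivative of $\lambda\mapsto\log \mathbb Ee^{\lambda X}$ is the variance of a distribution on that interval, hence at most $b^2/4$.

Let $\xi,\xi_1,\dots,\xi_N$ be i.i.d., and let $\Theta$ be a nonempty subset of a separable real Hilbert space. All functions of $\xi$ are assumed measurable. Given a loss $g(\theta,\xi)$, put

$$\bar g(\theta)=\mathbb E g(\theta,\xi),\qquad S_n(\theta)=\sum_{i=1}^n\big(\bar g(\theta)-g(\theta,\xi_i)\big).$$

**Lemma 1** *Suppose that $g$ takes values in an interval of length $b>0$, and that*

$$|g(\theta,\xi)-g(\theta',\xi)|\le|\langle\theta-\theta',W(\xi)\rangle|\quad\text{for all }\theta,\theta'\in\Theta,$$

*where $\|W(\xi)\|\le r$. Then for $\delta\in(0,1)$, with probability at least $1-\delta$, every $\theta\in\Theta$ satisfies*

$$S_N(\theta)\le\|\theta\|^2+Nr^2+b\sqrt{N\log(1/\delta)/2}. \tag{2}$$

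*Proof.* Both sides of Eq.(2) are continuous in $\theta$. By exhausting a countable dense subset, we may therefore assume that $\Theta$ is finite. Define

$$Y_n(v)=\max_{\theta\in\Theta}\big\{S_n(\theta)-\|\theta-v\|^2\big\}.$$

Fix $\lambda>0$ and let $q=\exp(\lambda r^2+\lambda^2b^2/8)$. We prove by induction that

$$\mathbb Ee^{\lambda Y_n(v)}\le q^n\quad\text{for every vector }v. \tag{3}$$

The case $n=0$ holds since $Y_0\le0$.

For the inductive step, freeze $\xi_1,\dots,\xi_{n-1}$. Write $a(\theta)=S_{n-1}(\theta)-\|\theta-v\|^2$ and $W=W(\xi_n)$. Completing the square gives, for every $\theta$,

$$a(\theta)\pm2\langle\theta-v,W\rangle=S_{n-1}(\theta)-\|\theta-(v\pm W)\|^2+\|W\|^2\le Y_{n-1}(v\pm W)+r^2. \tag{4}$$

Let $\theta_1$ be the maximizer in $Y_n(v)$, with ties broken in a fixed order. Let $\theta_2$ be the maximizer when $\xi_n$ is replaced by an independent copy, and let $\mathbb E_n$ average over $\xi_n$ and this copy. The two maximizers have the same law, and $\theta_2$ is independent of $\xi_n$. Thus $\mathbb E_na(\theta_1)=\mathbb E_na(\theta_2)$ and $\mathbb E_n\bar g(\theta_1)=\mathbb E_ng(\theta_2,\xi_n)$, so

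$$\begin{aligned}
\mathbb E_nY_n(v)&=\mathbb E_n\Big[\frac{a(\theta_1)+a(\theta_2)}2+g(\theta_2,\xi_n)-g(\theta_1,\xi_n)\Big]\\
&\le\mathbb E_n\Big[\frac{a(\theta_1)+a(\theta_2)}2+|\langle\theta_1-\theta_2,W\rangle|\Big]\\
&\le\mathbb E_n\frac{Y_{n-1}(v+W)+Y_{n-1}(v-W)}2+r^2 .
\end{aligned}$$

The last line averages two instances of Eq.(4): take $+$ for whichever of $\theta_1,\theta_2$ has the larger inner product with $W$, and $-$ for the other.

Changing $\xi_n$ changes $Y_n(v)$ by at most $b$. Hence Eq.(1), the preceding display and Jensen's inequality give

$$\mathbb E_ne^{\lambda Y_n(v)}\le q\;\mathbb E_n\frac{e^{\lambda Y_{n-1}(v+W)}+e^{\lambda Y_{n-1}(v-W)}}2 .$$

Now average over $\xi_1,\dots,\xi_{n-1}$. They are independent of $W$, so the inductive hypothesis applies at the centers $v\pm W$. This proves Eq.(3).

By Markov's inequality with $\lambda=4\tau/(Nb^2)$, we get $\Pr(Y_N(0)>Nr^2+\tau)\le e^{-2\tau^2/(Nb^2)}$. Taking $\tau=b\sqrt{N\log(1/\delta)/2}$ gives Eq.(2). ∎

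## 4 ANALYSIS

We first state the KDML bound. We then write each hypothesis as a linear function and apply Lemma 1.

**Kernel Distance Metric Learning** Let $k$ be a kernel on $\{\mathbf x:\|\mathbf x\|_2\le C\}$ with RKHS $\mathcal H$. As usual, we take $k$ measurable and $\mathcal H$ separable, which holds for every continuous kernel. Let $B,\kappa>0$ with $k(\mathbf x,\mathbf x)\le\kappa^2$ for all inputs. Throughout, $\mathcal F=\{f_i\}_{i=1}^K$ ranges over families with $\|f_i\|_{\mathcal H}\le B$. Near-orthogonality is measured by

$$s(\mathcal F)=\max_{i\ne l}\frac{|\langle f_i,f_l\rangle|}{\|f_i\|_{\mathcal H}\|f_l\|_{\mathcal H}},$$

where $0/0$ and an empty maximum are read as $0$.

The hypothesis associated with $\mathcal F$ is $u(\mathbf x,\mathbf y)=\sum_i(f_i(\mathbf x)-f_i(\mathbf y))^2$. Its loss on $\xi=(\mathbf x,\mathbf y,t)$, with $t\in\{0,1\}$, is $\log(1+\exp((2t-1)u(\mathbf x,\mathbf y)))$. Let $L(u)$ be the expected loss and $\widehat L(u)$ the average loss on $N$ i.i.d. examples. Put

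$$\sigma(x)=\frac1{1+e^{-x}},\qquad T=4B^2\kappa^2K,\qquad J(s)=4B^2\kappa^2\big((K-1)s+1\big),$$

and write $J_{\mathcal F}=J(s(\mathcal F))$. Note that $0<J(s)\le T$ for $s\in[0,1]$.

**Theorem 1** *Let $\delta\in(0,1)$. In each of the two cases below, with probability at least $1-\delta$,*

$$L(u)-\widehat L(u)\le\frac{8B^2\kappa^2K}{(1+\exp(-J))\sqrt N}+\log(1+\exp(J))\sqrt{\frac{2\log(2/\delta)}N} \tag{5}$$

*holds simultaneously*

*(a) for all $\mathcal F$ with $s(\mathcal F)\le s$, where $s\in[0,1]$ is fixed in advance and $J=J(s)$;*

*(b) for all $\mathcal F$, with $J=J_{\mathcal F}$.*

With $B=B(k)$ and $\kappa=B'(k,C)$, Eq.(5) is Eq.(11) of Xie et al. (2017). We return to the choice of $\kappa$ after the proof.

Let $z=(k(\mathbf x,\cdot)-k(\mathbf y,\cdot))/(2\kappa)$, so that $\|z\|_{\mathcal H}\le1$. In the Hilbert space of Hilbert–Schmidt operators on $\mathcal H$, define

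$$Z=z\otimes z,\qquad M_{\mathcal F}=4\kappa^2\sum_{i=1}^Kf_i\otimes f_i .$$

**Lemma 2** *We have $\|Z\|\le1$, $\;u(\mathbf x,\mathbf y)=\langle M_{\mathcal F},Z\rangle\in[0,J_{\mathcal F}]$, and $\|M_{\mathcal F}\|^2\le TJ_{\mathcal F}$.*

*Proof.* First, $\|Z\|=\|z\|_{\mathcal H}^2\le1$, and the reproducing property gives $u=\langle z,M_{\mathcal F}z\rangle=\langle M_{\mathcal F},Z\rangle$. The nonzero eigenvalues of $M_{\mathcal F}$ are those of the Gram matrix $(4\kappa^2\langle f_i,f_l\rangle)_{i,l}$. This matrix has absolute row sums at most $J_{\mathcal F}$ and trace at most $T$. So the eigenvalues lie in $[0,J_{\mathcal F}]$, and their squares sum to at most $TJ_{\mathcal F}$. ∎

**Proof of Theorem 1(a)** Fix $j>0$ and consider the families with $J_{\mathcal F}\le j$. On $[-j,j]$, the function $\log(1+e^x)$ is $\sigma(j)$-Lipschitz and its range has length $j$. By Lemma 2, for any $c>0$ we may apply Lemma 1 with

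$$\theta=cM_{\mathcal F},\qquad W=\sigma(j)Z/c,\qquad r=\sigma(j)/c,\qquad b=j .$$

Choose $c^2=\sigma(j)\sqrt{N/(Tj)}$ and divide Eq.(2) by $\sqrt N$. With probability at least $1-\delta$, every $\mathcal F$ with $J_{\mathcal F}\le j$ satisfies

$$\sqrt N\big(L(u)-\widehat L(u)\big)\le\sigma(j)\Big(1+\frac{J_{\mathcal F}}j\Big)\sqrt{Tj}+j\sqrt{\frac{\log(1/\delta)}2}. \tag{6}$$

Take $j=J=J(s)$. The first term is at most $2\sigma(J)T$, and the second is at most $\log(1+e^J)\sqrt{2\log(2/\delta)}$. This is Eq.(5). ∎

**Proof of Theorem 1(b)** We use the standard union bound over scales (see, e.g., Koltchinskii and Panchenko, 2002). For each integer $m\ge0$, apply Eq.(6) with $j_m=2^{-m}T$ and $\delta_m=\frac\delta2e^{-m^2/2}$. Since $\sum_m\delta_m<\delta$, all these bounds hold together with probability at least $1-\delta$.

Given $\mathcal F$, write $J=J_{\mathcal F}$ and pick $m$ with $J\le j_m<2J$. Since $\sigma$ is concave on $[0,\infty)$ and $\sigma(0)\ge\sigma(j_m)/2$,

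$$\sigma(J)\ge\frac J{j_m}\sigma(j_m)+\Big(1-\frac J{j_m}\Big)\sigma(0)\ge\frac{\sigma(j_m)}2\Big(1+\frac J{j_m}\Big).$$

Also $\sqrt{\log(1/\delta_m)/2}\le m/2+\sqrt{\log(2/\delta)/2}$ and $1\le2\sigma(J)$. Substituting into Eq.(6) gives

$$\sqrt N\big(L(u)-\widehat L(u)\big)\le2\sigma(J)T\big(2^{-m/2}+m2^{-m-1}\big)+J\sqrt{2\log(2/\delta)} .$$

The factor $2^{-m/2}+m2^{-m-1}$ equals $1$ for $m=0$, and is at most $2^{-1/2}+1/4<1$ for $m\ge1$. As $J\le\log(1+e^J)$, Eq.(5) follows. ∎

**Dependence on $K$** In case (a), Eq.(6) gives the sharper bound

$$L(u)-\widehat L(u)\le2\sigma(J)\sqrt{\frac{TJ}N}+J\sqrt{\frac{\log(1/\delta)}{2N}} .$$

This replaces $K$ in the first term of Eq.(5) by $\sqrt{K((K-1)s+1)}$, which is $\sqrt K$ for orthogonal functions. The gain comes from Lemma 2, and the four-stage argument would give it too.

**The Kernel Constant** Xie et al. (2017) introduce $B'=B'(k,C)$ as a bound on $|k(\mathbf x,\mathbf y)|$. If $B'\ge1$, as for the RBF kernel they use, then $\kappa=B'$ is admissible and Theorem 1 is their statement as printed. The same is true for any $B'$ that bounds $\|k(\mathbf x,\cdot)\|_{\mathcal H}$. Under their assumption, $\kappa=\sqrt{B'}$ is always admissible, and gives their formula with $B'$ in place of $B'^2$.

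For small $B'$, the printed formula is false. Take $k(x,y)=\eta xy$ on $[-1,1]$ and $f_1(x)=f_2(x)=2x$, so that $B'=\eta$ and $B=2/\sqrt\eta$. Let $t=1$, and let $(x,y)$ be $(0,0)$ or $(1,0)$ with equal probability. Set $N=1$ and $\delta=1/4$. With probability $1/2$,

$$L(u)-\widehat L(u)=\tfrac12\big(\log(1+e^8)-\log2\big)>3 .$$

However, $B^2B'^2=4\eta$, so the printed bound tends to $(\log2)\sqrt{2\log8}<1.5$ as $\eta\to0$.

## 5 CONCLUSIONS AND FUTURE WORKS

We proved the KDML bound of Xie et al. (2017) from one eigenvalue estimate and one induction. A quadratic penalty with a movable center lets that induction do the work of bounded differences, symmetrization, contraction and the Rademacher estimate. A union bound then allows the near-orthogonality to depend on the data, with the same constants. The separate bound of that paper for kernel sparse coding is not treated here.

Hilbert space geometry enters Lemma 1 only through Eq.(4). It would be natural to try other penalties in its place, including the Bregman matrix divergences used to promote near-orthogonality.
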